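# Exact Correction for the Transformation Model with Length-Biased Data When Covariate Error Accumulates from Onset to Recruitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a prevalent cohort, the covariate of interest is often its value at disease onset, but it can be measured only at recruitment. The measurement error then grows with the truncation time. We show that length-biased sampling supplies the means to remove this error, because it assigns the size of the error at random. If the error accumulates as a Lévy process of completely unknown law, then the regression parameter and the increasing function in the transformation model have root-$n$ consistent, asymptotically normal estimators for every smooth link. One measurement per subject suffices, and no extrapolation function or covariate distribution is specified. If instead the covariate follows an unknown Markov jump process with bounded rates, the minimax rate is exactly $\log n/(\sqrt n\log\log n)$.

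**Keywords:** Length-biased sampling; Lévy process; measurement error; minimax rate; prevalent cohort; transformation model.

## 1. Introduction

A prevalent cohort recruits people who have had an initiating event and have not yet failed. Let $T^*$ be the time from onset to failure in the population, let $\mu=E(T^*)$, and let $X^*\in\mathbb R^p$ be the covariate at onset. Write $(T,X)$ for these variables in a recruited subject and $A$ for the time from onset to recruitment. Under stationary incidence,
$$P(A\in da,\,T\in dt,\,X\in dx)=\mu^{-1}I(0<a<t)\,da\,P(T^*\in dt,\,X^*\in dx).\tag{1}$$
With a residual censoring time $C$, we observe $A$, $Y=\min(T,A+C)$ and $\delta=I(T\le A+C)$. The transformation model is
$$H_0(T^*)=-X^{*\top}\beta_0+\epsilon,\tag{2}$$
where $H_0$ is an unknown increasing function and $\epsilon$ is independent of $X^*$ with known distribution function $F$. The extreme value and logistic distributions give the proportional hazards (PH) and proportional odds (PO) models.

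Shen et al. (2009) and Wang and Wang (2015) estimated (2) under (1) with $X$ observed. Chen (2018) allowed a surrogate $W=X+\eta$, with $\eta$ normal of known covariance, and used the simulation-extrapolation (SIMEX) method of Cook and Stefanski (1994). SIMEX adds artificial error at several levels and extrapolates back to no error. Its theory assumes that the extrapolation function chosen by the user is exact. Methods that leave the error law unspecified usually rely on replicates, as in Huang and Wang (2000) and Sinha and Ma (2014, 2016).

The prevalent design has a source of error of its own. Nobody is observed at onset, and by recruitment the covariate, or the subject's recollection of it, has had time $A$ to change. We therefore consider
$$W=X(A)+\eta.\tag{3}$$
Here $X(\cdot)$ is a time-homogeneous Markov process with $X(0)=X$, independent of $(A,T)$ given $X$. The instrument error $\eta$ is independent of all other variables and has a known characteristic function $\phi_\eta$. We allow $\eta=0$. Constant paths give the model of Chen (2018).

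By (1), $A$ is uniform on $(0,T)$ given $(T,X)$. The design has thus already produced a range of error levels, which is the purpose of the simulation step of SIMEX. We ask whether this makes exact extrapolation possible at the parametric rate, even when the law of $X(\cdot)$ is unknown. Keeping only subjects with $A$ near zero does not achieve that rate, since the retained fraction must tend to zero.

The closest earlier work is that of Li and Ryan (2004). They treated a covariate measured at the wrong time as one with heterogeneous error, and gave a bias correction for the PH model aimed at small or moderate errors. Sperrin and Buchan (2013) and Lee and Betensky (2018) handled covariates measured at entry by modelling the trajectory, and Su and Wang (2012) used longitudinal measurements. In density deconvolution, Delaigle and Meister (2008) showed that normal errors permit polynomial rates if enough of their variances are small. For unknown error laws they used replicates or a parametric model. We know of no root-$n$ result for (1)–(3) with one measurement per subject and nonparametric dynamics.

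We prove such a result when $X(a)-X$ is an arbitrary Lévy process. We also find the exact loss when the jumps may depend on the current state. Section 2 gives the estimators and theorems, Section 3 a numerical illustration, and Section 4 a discussion. Conditions and proofs are in the appendices.

## 2. Main Results

### 2.1. Construction of the Estimating Function

We have $n$ independent copies of $(A,Y,\delta,W)$, and $\mathbb P_n$ denotes their average. Fix $0<t_0<t_1<\tau$, where $\tau$ is within the length of follow-up, and let $\mathcal I=[t_0,t_1]$. Put $\bar T=\min(T,\tau)$, $S_C(v)=P(C\ge v)$ and
$$\omega=\frac{I(A<\bar T\le A+C)}{S_C(\bar T-A)}.$$
The indicator is observed, and when it equals one, so is $\bar T$. Let $\hat\omega$ be $\omega$ with $S_C$ replaced by its left-continuous Kaplan–Meier estimator $\hat S_C$. By (1), with $\bar T^*=\min(T^*,\tau)$,
$$E\{\omega\,g(A,\bar T,W)\}=\mu^{-1}E\int_0^{\bar T^*}g\{a,\bar T^*,X^*(a)+\eta\}\,da.\tag{4}$$

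For $u\in\mathcal I$, let $B_0(u)=(u,\tau]$ and $B_j(u)=(2^{-j}u,2^{1-j}u]$ for $j\ge1$. Define
$$\nu_{uj}(\varphi)=\mu^{-1}E\big[I\{\bar T^*\in B_j(u)\}\varphi(X^*)\big].$$
Write $z=(1,x^\top)^\top$ and $\vartheta_u=(H_0(u),\beta_0^\top)^\top$. Model (2) says that $P(T^*\le u\mid X^*=x)=F(z^\top\vartheta_u)$, so we can fit a binary regression at each $u$, as in Foresi and Peracchi (1995). Fix the weight $k(x)=\exp\{-|x|^2/(2\sigma^2)\}$ and set
$$U_u(\vartheta)=\sum_{j\ge0}\nu_{uj}(\varphi_{j\vartheta}),\qquad 
\varphi_{j\vartheta}(x)=\begin{cases}-k(x)\,z\,\rho_0(z^\top\vartheta),&j=0,\\ \phantom{-}k(x)\,z\,\rho_1(z^\top\vartheta),&j\ge1,\end{cases}\tag{5}$$
where $(\rho_0,\rho_1)=(F,1-F)$. For the PO model with normal $\eta$ we instead take $\rho_0(y)=e^y$ and $\rho_1=1$, a reweighting used by Huang and Wang (2001). In both cases $U_u(\vartheta_u)=0$, and $J_u(\vartheta)=-\partial U_u(\vartheta)/\partial\vartheta^\top$ is positive definite. It remains to estimate $\nu_{uj}$ without observing $X$.

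### 2.2. Corrected Estimating Function

The case of known dynamics shows why the design helps. Let $P_a$ be the transition semigroup of $X(\cdot)$ and $\mathcal G$ its generator.

**Proposition 2.1.** *If $\eta=0$ and $\varphi$ is in the domain of $\mathcal G$, then*
$$E\{\varphi(W)-(T-A)\,\mathcal G\varphi(W)\mid T,X\}=\varphi(X).$$

Indeed, with $g(a)=P_a\varphi(X)$, the left side is
$$T^{-1}\int_0^T\{g(a)-(T-a)g'(a)\}\,da=-T^{-1}\big[(T-a)g(a)\big]_0^T=g(0).$$

The usual small-error correction (Stefanski 1985) would be $\varphi(W)-A\,\mathcal G\varphi(W)$. Replacing the backward time $A$ by the forward time $T-A$ makes it exact. In SIMEX terms, if we run the process for a further time $\zeta(T-A)$, the tangent at $\zeta=0$ extrapolates without bias to $\zeta=-1$. A related identity underlies the correction of Hong and Tamer (2003) for Laplace error, which is Brownian motion at an exponential time.

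Now suppose that $X(a)-X$ is a Lévy process independent of $X$, so that
$$E\exp[is^\top\{X(a)-X\}]=\exp\{a\Psi(s)\}.\tag{6}$$
The exponent $\Psi$ is unknown. The process may have any trend, Brownian part and jumps, and it need not have a mean. We eliminate $\Psi$ in four stages.

**Stage 1. Averaging.** Let $\chi_1(y)=2(1-y)I(0\le y\le1)$, and let $\chi_2=\chi_1*\chi_1$ be its convolution square. With $a_j=2^{-j-1}t_0$, compute
$$\hat m_{rj}(u,s)=\mathbb P_n\big[\hat\omega\,I\{\bar T\in B_j(u)\}\,a_j^{-1}\chi_r(A/a_j)\,e^{is^\top W}\big],\qquad r=1,2.$$
Every point of $B_j(u)$ exceeds $2a_j$. Hence, by (4) and (6), the population versions are
$$m_{rj}(u,s)=\theta_j(u,s)L_j(s)^r,\tag{7}$$
where
$$\theta_j(u,s)=\phi_\eta(s)\,\nu_{uj}(e^{is^\top x}),\qquad L_j(s)=\int_0^1\chi_1(y)e^{ya_j\Psi(s)}dy.$$

**Stage 2. Extrapolation.** By (7), $\theta_j,m_{1j},m_{2j}$ form a geometric progression, whatever $\Psi$ is. Thus $\theta_j=m_{1j}^2/m_{2j}$ wherever $\theta_j\ne0$. As in Neumann (1997), the estimated denominator must be stabilized. For complex $x,y$, put
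$$Q_b(x,y)=\frac{x^2\bar y}{\max(|y|,|x|/b)^2},\qquad Q_b(0,0)=0.$$
Let $\hat\varrho$ be the largest $\varrho\le1$ such that $|\hat m_{10}(t_0,s)|\ge\hat m_{10}(t_0,0)/2$ for all $|s|\le\varrho$. Define
$$\hat b(s)=100(1+|s|/\hat\varrho)^2,\qquad \hat\theta_j=Q_{\hat b}(\hat m_{1j},\hat m_{2j}).$$

**Stage 3. Inversion.** For $\varphi(x)=\int\check\varphi(s)e^{is^\top x}ds$, let
$$\hat\nu_{uj}(\varphi)=\int\frac{\check\varphi(s)}{\phi_\eta(s)}\,\hat\theta_j(u,s)\,ds.$$
This is real for real $\varphi$, and it is zero for all but finitely many $j$. No bandwidth or frequency cutoff is needed.

**Stage 4. Estimation.** Let $\hat U_u$ be (5) with $\hat\nu_{uj}$ in place of $\nu_{uj}$, and let $\hat\vartheta_u$ be its root in the parameter set $\Theta$. The first coordinate is $\hat H(u)$. The average over $u\in\mathcal I$ of the remaining coordinates is $\hat\beta$.

For the PH model we can avoid the cells $j\ge1$, which involve very short lifetimes. Put $\hat S^{(r)}(u,\beta)=\hat\nu_{u0}\{k(x)x^{\otimes r}e^{x^\top\beta}\}$, and let $\hat\beta_{PH}$ solve
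$$\int_{(t_0,t_1]}\left\{\frac{\hat S^{(1)}(u,\beta)}{\hat S^{(0)}(u,\beta)}\,\hat S^{(0)}(du,0)-\hat S^{(1)}(du,0)\right\}=0.\tag{8}$$
We estimate $\Lambda(t)=e^{H_0(t)}-e^{H_0(t_0)}$ by $\hat\Lambda(t)=-\int_{(t_0,t]}\hat S^{(0)}(du,0)/\hat S^{(0)}(u,\hat\beta_{PH})$.

When (6) is not assumed and $\eta=0$, we use polynomial extrapolation. Let $\mathrm{Le}_l$ be the Legendre polynomials, and put
$$K_d(y)=\sum_{l=0}^{d-1}(2l+1)\mathrm{Le}_l(1-2y).$$
Define $\bar\beta$ as in Stage 4, with $d=\lceil\log n/\log\log n\rceil$ and with $\hat\nu_{uj}(\varphi)$ replaced by
$$\mathbb P_n\big[\hat\omega\,I\{\bar T\in B_j(u)\}\,\bar T^{-1}K_d(A/\bar T)\,\varphi(W)\big].\tag{9}$$

### 2.3. Theoretical Results

We consider two kinds of instrument error:

- **(a)** $1/|\phi_\eta|$ is bounded by a polynomial. This includes $\eta=0$.
- **(b)** $\eta\sim N(0,\Sigma_\eta)$, and $\sigma^2$ is chosen larger than every eigenvalue of $\Sigma_\eta$.

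**Theorem 2.2.** *Assume (C1)–(C6) of Appendix A and (6), with $\Psi$ arbitrary. Suppose that (a) holds, or that (b) holds and the model is PO. With probability tending to one, $\hat U_u$ has exactly one root in $\Theta$ for every $u\in\mathcal I$. Moreover:*

1. *Uniformly in $u\in\mathcal I$,*
$$\hat\vartheta_u-\vartheta_u=J_u(\vartheta_u)^{-1}\mathbb P_n\psi_u+o_p(n^{-1/2}),$$
*where $\psi_u$, given in (B.5), has mean zero and finite variance.*
2. *$\sqrt n(\hat\beta-\beta_0,\hat H-H_0)$ converges weakly in $\mathbb R^p\times\ell^\infty(\mathcal I)$ to a centered Gaussian limit.*

**Theorem 2.3.** *In the PH model, assume (C1)–(C5), (6), and either (a) or (b). With probability tending to one, (8) has exactly one root in the parameter set. Moreover, $\sqrt n(\hat\beta_{PH}-\beta_0,\hat\Lambda-\Lambda)$ converges weakly in $\mathbb R^p\times\ell^\infty(\mathcal I)$ to a centered Gaussian limit.*

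For PH and PO, these theorems cover the normal error of Chen (2018) together with an additional error of unknown law. Neither assumes an extrapolation function.

We next drop the requirement that the increments be independent of the state. Take the PH or PO model with $\eta=0$. Fix a censoring law satisfying (C4), and fix $H_0$ satisfying (C1) with $\tau_0<\infty$ and $e^{H_0(t)}=O(t^{1+\alpha})$ as $t\downarrow0$, for some $\alpha>0$. Given $R>0$ and a sufficiently large $M$, let $\mathcal P$ be the class of models in which

- $|\beta_0|\le M$, $|X^*|\le M$, and all eigenvalues of $\mathrm{var}(X^*)$ are at least $1/M$;
- $X(\cdot)$ is any time-homogeneous pure-jump Markov process with jump rate at most $R$.

Choose $\Theta$ so that (C5) holds throughout $\mathcal P$.

**Theorem 2.4.** *Let $r_n=\log n/(\sqrt n\log\log n)$.*

1. *The estimator $\bar\beta$ satisfies*
$$\lim_{c\to\infty}\limsup_n\sup_{\mathcal P}P(|\bar\beta-\beta_0|>cr_n)=0.$$
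2. *For some $c>0$,*
$$\liminf_n\inf_{\tilde\beta}\sup_{\mathcal P}P(|\tilde\beta-\beta_0|\ge cr_n)\ge1/3.$$
*The infimum is over all estimators, including those that use $H_0$ and the censoring law.*
3. *On the subclass of $\mathcal P$ satisfying (6), statement 1 holds with $n^{-1/2}$ in place of $r_n$ for the estimator $\hat\beta$ computed with $\hat b\equiv12(1+a_0R)$.*

State dependence therefore costs exactly the factor $\log n/\log\log n$.

## 3. Numerical Illustration

The following values come from closed forms; we have not run simulations. Let $p=1$ and $\eta=0$, and let $X(a)-X$ be Brownian motion with variance $va$. Take $\varphi(x)=e^{isx}$ and $\lambda=vs^2T/2$, and put $g(\lambda)=(1-e^{-\lambda})/\lambda$. The table gives the mean of each version of $\varphi$ given $(T,X)$, divided by the target $\varphi(X)$. The SIMEX row uses the true error variance and the levels $\zeta=0,1,2$.

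| Method | Ratio | $\lambda=0.5$ | $\lambda=1$ | $\lambda=2$ | $\lambda=4$ |
|---|---|---|---|---|---|
| Naive | $g(\lambda)$ | 0.787 | 0.632 | 0.432 | 0.245 |
| $\varphi-A\mathcal G\varphi$ | $2g(\lambda)-e^{-\lambda}$ | 0.967 | 0.896 | 0.729 | 0.473 |
| Quadratic SIMEX | $3g(\lambda)-3g(2\lambda)+g(3\lambda)$ | 0.982 | 0.916 | 0.727 | 0.445 |
| $\varphi-(T-A)\mathcal G\varphi$ | $1$ | 1 | 1 | 1 | 1 |

The population version of Stage 2 also recovers the target exactly, without using $v$ or normality.

## 4. Discussion

Delayed entry makes an onset covariate inaccurate, but under stationary incidence it also randomizes the degree of inaccuracy. This randomization can take the place of replicates and validation data.

The main substantive assumption is that survival depends on the covariate path only through its onset value. We do not claim efficiency: Stages 1–4 use the covariates of only those subjects with $A\le t_0$, a fixed fraction of the sample. Normal instrument error is covered only for PH and PO.

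The lower bound uses jump rates that vary irregularly with the state. Its proof shows that the same loss arises when subjects differ in an unobserved rate of change. We leave open whether root-$n$ estimation is possible for an unknown diffusion with smooth coefficients.

## Appendix A. Regularity Conditions

- **(C1)** $H_0$ is an increasing bijection from $(0,\tau_0)$ onto $\mathbb R$, where $\tau<\tau_0\le\infty$, and $\mu<\infty$.
- **(C2)** $X^*$ is bounded and has a nonsingular covariance matrix.
- **(C3)** $F$ has a positive density $f$ and bounded derivatives of every order.
- **(C4)** $C$ is independent of $(A,T,X,W)$, and $S_C(\tau)>0$.
- **(C5)** The parameter sets, for $\vartheta$ in (5) and for $\beta$ in (8), are compact and convex and contain the true values in their interiors.
- **(C6)** $P(T^*\le t)=O(t^{1+\alpha})$ as $t\downarrow0$, for some $\alpha>0$.

Condition (C3) holds for the extreme value, logistic and normal distributions. Condition (C6) is slightly stronger than $E(1/T^*)<\infty$, the usual requirement for estimating a distribution from length-biased data (Vardi 1982). It excludes a constant baseline hazard, which Theorem 2.3 allows.

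## Appendix B. Proofs

We write $\lesssim$ for inequality up to a constant that does not depend on $n$, $j$, $u$ or $s$. We use two standard facts from van der Vaart and Wellner (1996).

First, if a class of functions has envelope $G$ and a bounded uniform entropy integral, then $E\sup n|\mathbb P_ng-Eg|^2\lesssim EG^2$ (their Theorem 2.14.1). We call this the maximal inequality.

Second, since $P(Y-A\ge\tau)>0$, the Kaplan–Meier estimator satisfies
$$D_n(v):=1-S_C(v)/\hat S_C(v)=\mathbb P_n\kappa_v+o_p(n^{-1/2})\tag{B.1}$$
uniformly on $[0,\tau]$, where $\{\kappa_v\}$ is a bounded, centered Donsker class (their Section 3.9). Note that $\hat\omega=\omega\{1-D_n(\bar T-A)\}$.

**Lemma B.1.** *We have $1/|L_j(s)|\le6+3a_j|\Psi(s)|$. With probability tending to one, for all $j$ and $s$,*
$$2/|L_j(s)|\le\hat b(s)\lesssim(1+|s|)^2.$$

*Proof.* We have $L_j=\ell(-a_j\Psi)$, where $\ell(w)=2(w-1+e^{-w})/w^2$ and $\operatorname{Re}w\ge0$. On this half-plane, $|e^{-w}-1|\le\min(|w|,2)$. It follows that
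$$|\ell(w)|\le4/|w|,\qquad |\ell(w)-1|\le|w|\int y\chi_1(y)\,dy=|w|/3.$$
Thus $|\ell(w)|\ge1/6$ if $|w|\le5/2$. Otherwise $|\ell(w)|\ge2(|w|-2)/|w|^2\ge2/(5|w|)$. This proves the first claim.

By (B.1) and the uniform law of large numbers, $\hat m_{10}(t_0,\cdot)$ converges uniformly on the unit ball to $m_{10}(t_0,\cdot)$, which is continuous and positive at zero. So, with probability tending to one, $\hat\varrho$ exceeds a fixed positive number and
$$|m_{10}(t_0,s)|\ge m_{10}(t_0,0)/3\quad\text{for }|s|\le\hat\varrho.$$
Since $|\theta_0(t_0,s)|\le m_{10}(t_0,0)$, this gives $|L_0(s)|\ge1/3$, and hence $a_0|\Psi(s)|\le12$, on that ball.

The function $|\Psi|^{1/2}$ is subadditive for every Lévy exponent (Berg and Forst 1975, §7). Therefore $a_j|\Psi(s)|\le12(1+|s|/\hat\varrho)^2$ for all $s$. The first claim now gives $1/|L_j(s)|\le42(1+|s|/\hat\varrho)^2$. ∎

**Lemma B.2.** *Let $b\ge2$ and $e=|x'-x|+|y'-y|$. Then $|Q_b(x',y')-Q_b(x,y)|\le b^2e$. If also $x=\gamma y$ with $|\gamma|\le b/2$, then*
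$$|Q_b(x',y')-(2\gamma x'-\gamma^2y')|\le8b^2e\min(1,e/|y|),$$
*where the minimum is read as one if $y=0$.*

*Proof.* The function $Q_b$ is continuous. It equals $x^2/y$ when $|x|<b|y|$ and $b^2\bar yx^2/|x|^2$ when $|x|>b|y|$. In both regions its derivatives in $x$ and $y$ have norms at most $2b$ and $b^2$. This proves the first claim.

The function $2\gamma x'-\gamma^2y'$ is also $b^2$-Lipschitz, and it agrees with $Q_b$ at $(x,y)$. The difference is thus at most $2b^2e$, which suffices if $e\ge|y|/4$. If $e<|y|/4$, then $|y'|\ge3|y|/4$ and $|x'|\le b|y'|$. The difference is then $(x'-\gamma y')^2/y'$, whose modulus is at most $b^2e^2/(3|y|)$. ∎

The linear approximation in Lemma B.2 leads to
$$g_{uj}(\varphi)=\frac{I\{\bar T\in B_j(u)\}}{a_j}\int\frac{\check\varphi(s)}{\phi_\eta(s)}\left\{\frac{2\chi_1(A/a_j)}{L_j(s)}-\frac{\chi_2(A/a_j)}{L_j(s)^2}\right\}e^{is^\top W}ds.$$
By (7), $E\{\omega g_{uj}(\varphi)\}=\nu_{uj}(\varphi)$.

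**Lemma B.3.** *Let $\Phi$ be a class of functions for which*
$$\Pi(ds)=(1+|s|)^4\sup_{\varphi\in\Phi}|\check\varphi(s)/\phi_\eta(s)|\,ds$$
*is a finite measure. Then, with suprema over $u\in\mathcal I$ and $\varphi\in\Phi$,*
$$\sum_j\sup|\hat\nu_{uj}(\varphi)-\nu_{uj}(\varphi)|=O_p(n^{-1/2}),\tag{B.2}$$
$$\sum_j\sup|\hat\nu_{uj}(\varphi)-\mathbb P_n\hat\omega g_{uj}(\varphi)|=o_p(n^{-1/2}).\tag{B.3}$$
*Without (C6), both statements hold for the term $j=0$.*

*Proof.* With the true weights $\omega$, the summands of $\hat m_{rj}$ have envelope
$$G_j=2\omega a_j^{-1}I(A\le2a_j<\bar T\le \bar t_j),$$
where $\bar t_0=\tau$ and $\bar t_j=2^{1-j}t_1$ for $j\ge1$. By (4) and (C6),
$$EG_j^2\lesssim a_j^{-1}P(\bar T^*\le \bar t_j)\lesssim v_j^2,\qquad v_j=2^{-j\alpha/2}.$$
The bound for $j=0$ does not need (C6).

We work on the event where the bounds of Lemma B.1 hold and $\sqrt n\sup|D_n|$ is at most a fixed constant. For large $n$, its probability can be made arbitrarily close to one. For fixed $(r,j,s)$, the summands are a single function times indicators of intervals. Estimating the weights changes $\hat m_{rj}$ by at most $\sup|D_n|\,\mathbb P_nG_j$. The maximal inequality therefore gives random variables $Z_{nj}(s)$ such that, on this event,
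$$\sqrt n\sup_u\sum_{r=1}^2|\hat m_{rj}-m_{rj}|(u,s)\le Z_{nj}(s),\qquad EZ_{nj}(s)^2\lesssim v_j^2.\tag{B.4}$$

Apply Lemma B.2 with $(x,y)=(m_{1j},m_{2j})$, $\gamma=1/L_j$ and $b=\hat b$, so that $Q_b(x,y)=\theta_j$. The $j$th term of (B.2), multiplied by $\sqrt n$, is $\lesssim\int Z_{nj}\,d\Pi$. This has expectation $\lesssim v_j$, which is summable. Thus (B.2) holds.

The $j$th term of (B.3), multiplied by $\sqrt n$, is bounded by a constant times
$$R_{nj}=\sup_u\int Z_{nj}(s)\min\left\{1,\frac{Z_{nj}(s)}{\sqrt n\,|m_{2j}(u,s)|}\right\}\Pi(ds).$$
Split the integral according to whether $|m_{2j}|\le\varepsilon$. The Cauchy–Schwarz inequality gives
$$ER_{nj}\lesssim v_j\Big[\sup_u\Pi\{s:|m_{2j}(u,s)|\le\varepsilon\}\Big]^{1/2}+\frac{v_j^2}{\sqrt n\,\varepsilon}.$$

For each $u$, the function $s\mapsto\nu_{uj}(e^{is^\top x})$ is analytic by (C2), and it is positive at zero by (C1) and (C3). Its zero set is therefore Lebesgue-null. The same holds for $m_{2j}(u,\cdot)$, because $L_j$ and $\phi_\eta$ have no zeros.

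Also, $m_{2j}$ is continuous in $u$. Hence $u\mapsto\Pi\{|m_{2j}(u,\cdot)|\le\varepsilon\}$ is upper semicontinuous and decreases to zero as $\varepsilon\downarrow0$. By Dini's theorem, the convergence is uniform on $\mathcal I$. So $ER_{nj}\to0$ for each $j$. Since $ER_{nj}\lesssim v_j$, dominated convergence proves (B.3). ∎

### Proof of Theorem 2.2

*Step 1: the class $\Phi$.* Let $\Phi$ consist of the components of $\varphi_{j\vartheta}$ and their first derivatives in $\vartheta$, for $\vartheta\in\Theta$. This class is bounded in the Schwartz space, so $\Pi$ is finite in case (a). In case (b), its members are polynomials times $k(x)e^{x^\top\beta}$ with $\beta$ bounded. Their Fourier transforms are bounded by a polynomial times $e^{-\sigma^2|s|^2/2}$, so $\Pi$ is again finite.

*Step 2: linearization.* Put $g_u=\sum_jg_{uj}(\varphi_{j\vartheta_u})$. Then $E(\omega g_u)=U_u(\vartheta_u)=0$. By (B.3), uniformly in $u$,
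$$\hat U_u(\vartheta_u)=\mathbb P_n\omega g_u-\mathbb P_n\{\omega g_uD_n(\bar T-A)\}+o_p(n^{-1/2}).$$

For each $j$, the functions $\omega g_{uj}(\varphi_{j\vartheta})$ are interval indicators times functions that are Lipschitz in $\vartheta$. Both the envelope and the Lipschitz coefficient are $\lesssim G_j$. These classes have uniform entropy integrals bounded independently of $j$. Each is therefore Donsker, and the supremum of its empirical process has $L^2$ norm $\lesssim v_j$. As $\sum v_j<\infty$, the class $\{\omega g_u\}$ is Donsker with a square-integrable envelope.

By (B.1), $\sqrt nD_n$ is asymptotically tight. With high probability it is therefore uniformly close to one of finitely many fixed bounded functions $D$. Each class $\{\omega g_uD(\bar T-A)\}$ is Glivenko–Cantelli. We may thus replace $\mathbb P_n$ in the second term by expectation with $D_n$ held fixed, at a uniform cost of $o_p(n^{-1/2})$. This gives $\hat U_u(\vartheta_u)=\mathbb P_n\psi_u+o_p(n^{-1/2})$, where
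$$\psi_u=\omega g_u-\int_{[0,\tau]}\kappa_v\,E(\omega g_u;\ \bar T-A\in dv).\tag{B.5}$$
The signed measures in (B.5) have uniformly bounded variation. So $\sqrt n\,\mathbb P_n\psi_u$ is a continuous linear image of an empirical process indexed by a Donsker class, and it has a Gaussian limit in $\ell^\infty(\mathcal I)$.

*Step 3: the root.* By (C2) and (C3), $J_u(\vartheta)$ is continuous, and its eigenvalues are at least some $\lambda_0>0$ on $\mathcal I\times\Theta$. By (B.2), the derivative of $\hat U_u$ converges uniformly to $-J_u$. With probability tending to one, therefore,
$$(\vartheta-\vartheta')^\top\{\hat U_u(\vartheta)-\hat U_u(\vartheta')\}\le-\tfrac12\lambda_0|\vartheta-\vartheta'|^2$$
for all $u,\vartheta,\vartheta'$. This allows at most one root.

Since $\sup_u|\hat U_u(\vartheta_u)|=o_p(1)$, the field $\hat U_u$ points inward on a small sphere of fixed radius around $\vartheta_u$. Brouwer's theorem gives a root, and the display yields
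$$|\hat\vartheta_u-\vartheta_u|\le2|\hat U_u(\vartheta_u)|/\lambda_0.\tag{B.6}$$
Integrating the derivative along the segment from $\vartheta_u$ to $\hat\vartheta_u$ proves statement 1. Statement 2 follows by the continuous mapping theorem. ∎

### Proof of Theorem 2.3

Let $\Phi$ consist of the components of $k(x)x^{\otimes r}e^{x^\top\beta}$, for $r\le2$ and for $\beta$ either zero or in the parameter set. As in Step 1, $\Pi$ is finite. Only the cell $j=0$ is used, so (C6) is not needed.

By (B.2), each $\hat S^{(r)}$ converges uniformly to its population version $S^{(r)}$. By the argument of Step 2, the processes $\hat S^{(r)}(\cdot,0)$ and $\hat S^{(r)}(\cdot,\beta_0)$ are jointly asymptotically linear with Gaussian limits. By Lemma B.2, the total variation in $u$ of $\hat\theta_0(u,s)$ is $\lesssim\hat b(s)^2\,\mathbb P_n\hat\omega$. The variation of $\hat S^{(r)}(\cdot,0)$ is therefore bounded by a constant, with probability tending to one.

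The map $(g,G)\mapsto\int_{(t_0,\cdot]}g\,dG$, restricted to integrators of uniformly bounded variation, is Hadamard differentiable wherever $g$ has bounded variation (van der Vaart and Wellner 1996, Lemma 3.9.17). Hence the left side of (8) is asymptotically linear at $\beta_0$.

The PH model gives $S^{(r)}(du,0)=-S^{(r)}(u,\beta_0)\,d\Lambda(u)$, so the population version of (8) vanishes at $\beta_0$. The derivative of (8) converges uniformly to
$$-\int_{\mathcal I}\left\{\frac{S^{(2)}}{S^{(0)}}-\Big(\frac{S^{(1)}}{S^{(0)}}\Big)^{\otimes2}\right\}(u,\beta)\;S^{(0)}(u,\beta_0)\,d\Lambda(u),$$
which is negative definite by (C2). Step 3 now shows that $\hat\beta_{PH}$ exists, is unique and is asymptotically linear. Finally, uniformly in $u$,
$$\hat S^{(0)}(u,\hat\beta_{PH})=\hat S^{(0)}(u,\beta_0)+S^{(1)}(u,\beta_0)^\top(\hat\beta_{PH}-\beta_0)+o_p(n^{-1/2}).$$
A second application of the same differentiability result gives the joint limit with $\hat\Lambda$. ∎

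### Proof of Theorem 2.4, statements 1 and 3

On $\mathcal P$ we have $P(T^*\le t)\le e^{M^2+H_0(t)}$, so (C6) holds uniformly. The quantities $\mu$, $\lambda_0$ and $P(Y-A\ge\tau)$ are bounded away from zero. The exponential inequality of Bitouzé et al. (1999) for the Kaplan–Meier estimator then gives $\sup|D_n|=O_p(n^{-1/2})$ uniformly on $\mathcal P$.

By orthogonality, $\int_0^1K_d^2=d^2$, and $\int_0^1K_d\,q=q(0)$ for every polynomial $q$ of degree below $d$. The generator has norm at most $2R$ on bounded functions. Taylor's theorem therefore gives, for $t\le\tau$,
$$\left|\int_0^1K_d(y)P_{yt}\varphi(x)\,dy-\varphi(x)\right|\le\frac{d\,(2R\tau)^d}{d!}\|\varphi\|_\infty=n^{-1+o(1)}\|\varphi\|_\infty.$$
By (4), this bounds the bias of the estimating function based on (9), and of its derivative, when the true weights are used.

After summing over $j$, the summands equal $\omega\bar T^{-1}K_d(A/\bar T)$ times members of a fixed bounded class with a finite uniform entropy integral. By (4), the second moment of this multiplier is $\lesssim d^2E(1/\bar T^*)\lesssim d^2$. The sampling error and the effect of estimating the weights are thus both $O_p(d/\sqrt n)$, uniformly in $(u,\vartheta)$ and on $\mathcal P$. The argument leading to (B.6) proves statement 1.

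Under (6), a member of $\mathcal P$ is compound Poisson, so $|\Psi|\le2R$. By the first claim of Lemma B.1, $2/|L_j|\le12(1+a_0R)$. With this choice of $\hat b$, all constants in (B.2), (B.4) and (B.6) are uniform. This proves statement 3. ∎

### Proof of Theorem 2.4, statement 2

We use Le Cam's method, with a mixture as one of the two hypotheses. It suffices to treat $p=1$, since we can append independent coordinates that never move and have coefficient zero.

*Step 1: a function concentrated near zero.* Now let $d=\lfloor\log n/(5\log\log n)\rfloor$. For $0\le a\le\tau_0$, put
$$y(a)=\frac{1-e^{-Ra/d}}{1-e^{-R\tau_0/d}},\qquad K(a)=d^{-2}K_d\{y(a)\}=\sum_{l=0}^{d-1}\gamma_le^{-lRa/d}.$$
Then $\sum\gamma_l=K(0)=1$. Since $y'(a)\ge e^{-R\tau_0}/\tau_0$, we have $\int_0^{\tau_0}K^2\lesssim d^{-2}$.

The absolute values of the coefficients of $\mathrm{Le}_l(1-2y)$ sum to $\mathrm{Le}_l(3)\le6^l$. Those of $y$, as a polynomial in $e^{-Ra/d}$, sum to $O(d)$. Hence, for a constant $c_1$ and large $n$,
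$$1\le\|\gamma\|_1\le(c_1d)^d\le n^{1/5}.$$
Set $\Delta=c_2d/\sqrt n$ and $h=\Delta\|\gamma\|_1$, with $c_2>0$ to be chosen. Then $\Delta\le h$ and $nh^4\to0$.

*Step 2: two models.* In the population, let $\xi$ have density $g(y)\propto y^4(1-y)^4$ on $[0,1]$.

- In model 0, $X^*=e^\xi$, $\beta_0=1$, and the covariate never moves. This model belongs to $\mathcal P$.
- In model 1, $X^*=e^{\xi+\Delta}$ and $\beta_0=e^{-\Delta}$. Each subject has an independent hidden label $l$, drawn with probability $|\gamma_l|/\|\gamma\|_1$. The covariate jumps at most once, at rate $lR/d$, and the jump adds $-h\operatorname{sgn}(\gamma_l)$ to its logarithm.

The law of $(\xi,T^*)$ is the same in the two models. In model 1, $\log X^*(a)=\xi+\Xi_a$, where $\Xi_a$ is independent of $(\xi,T^*)$ and $|\Xi_a|\le2h$. Moreover,
$$E\Xi_a=\Delta-\Delta\sum_l\gamma_l(1-e^{-lRa/d})=\Delta K(a).$$

*Step 3: their distance.* Put $q(w,y)=g(y)f(w+e^y)$. The densities of $(A,H_0(T),\log W)$ in the two models are $\mu^{-1}I\{0<a<H_0^{-1}(w)\}$ times $q(w,y)$ and $q_a(w,y)=Eq(w,y-\Xi_a)$, respectively. Both models give probability $O(h^5)$ to $y\notin[4h,1-4h]$. Inside this interval, Taylor's theorem gives
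$$|q_a-q|\le\Delta|K(a)|\,|\partial_yq|+2h^2\sup_{|v|\le2h}|\partial_y^2q(w,y+v)|.$$
For such $y$ and $v$, and for $i\le2$, we have $|g^{(i)}(y+v)|\lesssim g(y)^{1/2}$. Also,
$$\int\sup_{|v|\le1/2}\frac{f^{(i)}(w+v)^2}{f(w)}\,dw<\infty,\qquad i\le2.$$
This is immediate for the logistic density. For the extreme value density it follows from $2e^{-1/2}>1$.

Using $(\sqrt{q_a}-\sqrt q)^2\le(q_a-q)^2/q$ inside the interval, we bound the squared Hellinger distance by a constant times
$$\Delta^2\int_0^{\tau_0}K^2+h^4\lesssim\{c_2^2+o(1)\}/n.$$
Censoring cannot increase this distance. For small $c_2$ and large $n$, the laws of the two samples are therefore within $1/4$ in total variation.

*Step 4: removing the labels.* Model 1 is not Markov in the covariate alone, so we approximate it by a mixture of members of $\mathcal P$. Let $\mu(y)=E(T^*\mid\xi=y)$. Draw $N$ independent pairs $(\xi_i,l_i)$, where $\xi_i$ has density $g(y)\mu(y)/\mu$ and $l_i$ is an independent label as above.

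Given these pairs, take $\beta_0=e^{-\Delta}$, and let $X^*$ equal $x_i=e^{\xi_i+\Delta}$ with probability proportional to $1/\mu(\xi_i)$. From $x_i$, the process jumps at rate $l_iR/d$ to $x_i\exp\{-h\operatorname{sgn}(\gamma_{l_i})\}$. All other states are absorbing. The $2N$ states involved are almost surely distinct, so this is a Markov process with rates at most $R$. By the law of large numbers, the variance restriction holds with probability tending to one as $N\to\infty$. We condition the draw on that event, so that every resulting model belongs to $\mathcal P$.

By (1), the index $i$ of a recruited subject is uniform on $\{1,\dots,N\}$. Before the conditioning, and given that the $n$ recruited indices are distinct, the sample has exactly the law of model 1. The indices fail to be distinct with probability at most $n^2/N$. For $N$ large enough, the mixture is thus within $1/3$ of the sample law of model 0 in total variation.

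The two values of $\beta_0$ differ by more than $\Delta/2$. Any estimator therefore errs by at least $\Delta/4$ with probability at least $(1-1/3)/2=1/3$, either under model 0 or on average over the mixture. Since $\Delta\asymp r_n$, statement 2 follows. ∎
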